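\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\mk}{\leftrightarrow}

\begin{document}

\title{The State-Dependent Multiple-Access Channel with an Informed Cribbing Encoder: A Tree-Code Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the state-dependent multiple-access channel (MAC) with a cribbing encoder, two users send independent messages over a finite-alphabet memoryless channel driven by an i.i.d.\ state. Only Encoder~2 knows the state sequence, and it knows it in advance. It also observes the inputs of Encoder~1, either strictly causally or causally. Bross and Lapidoth found the capacity region in both cases, using block-Markov superposition coding, Gel'fand-Pinsker binning and backward decoding.

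We give a short, self-contained proof of their two theorems. A single message pair is sent along a random tree whose nodes are the cribbed strings, and the state is handled by the exponential sampling of Li and El~Gamal. Encoder~2 decodes nothing, the receiver decides once, and the error analysis consists of the weak law of large numbers and a union bound. We also shorten the converse and lower the bounds on the auxiliary alphabets.
\end{abstract}

\begin{IEEEkeywords}
Cribbing, non-causal state information, multiple-access channel, tree codes.
\end{IEEEkeywords}

\section{Introduction}

An encoder on a multiple-access channel (MAC) can profit from two kinds of side information. It may know the channel states in advance, as in the single-user problem of Gel'fand and Pinsker \cite{gp}, and it may crib, that is, observe what the other encoder sends, as in the work of Willems and van der Meulen \cite{wvdm}. Somekh-Baruch, Shamai and Verd\'u \cite{ssv} solved the state-dependent problem in which the informed encoder is given the other user's message. Bross and Lapidoth \cite{bl} replaced that assumption by strictly causal or causal cribbing, and found the capacity region for finite alphabets and i.i.d.\ states.

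The code in \cite{bl} carries new messages in successive blocks. Encoder~2 decodes each message of Encoder~1 and searches a bin for a word typical with the state, and the receiver decodes backwards. The analysis uses six error events per block, typicality and covering lemmas, and a genie-aided argument against error propagation. Later work on richer cribbing models, such as \cite{kps}, also rests on block-Markov coding and backward decoding.

In this work we prove the same theorems without those steps. The past input of Encoder~1 is known to both encoders, so we attach an independent codebook to each of its possible values and send the same message pair in every block. A message of Encoder~1 is then a path in a tree. A wrong message must be lucky in every block but one: while it follows the true path it must reproduce the input of Encoder~1, and after it leaves, it must explain the output with an unrelated codebook. These two costs give the bounds on $R_1$ and $R_1+R_2$. The code still has blocks, but no decision is passed from one block to another, so there is no error propagation to control.

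The ingredients have earlier sources. Cooperation without decoding appears in the scheme of Kolte, \"Ozg\"ur and Permuter \cite{kop}, which is the closest to ours. They bin the last cribbed block and decode backwards, and both they and the non-causal extension \cite{gpso} give the state to the receiver. Repeating one message over all blocks is familiar from noisy network coding \cite{nnc}, and sorting wrong paths by their branching point is classical for tree codes \cite{wj}. Our replacement for binning is the sampling rule of Li and El~Gamal \cite[Remark~1]{leg}, and our test is a threshold variant of the Gel'fand-Pinsker decoder of Li and Anantharam \cite[Theorem~2]{la}. What we add is the code that joins these ideas, and its analysis. The converse keeps the auxiliary variables of \cite{bl}, and is shorter because one identity yields both bounds that involve the state.

Section~II fixes the model, Section~III states the two theorems, and Section~IV proves them. The only lemma, on the minimum of exponential variables, is proved in the Appendix.

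\section{Channel model}

The channel is a law $p(y|x_1,x_2,s)$ on finite alphabets $\set{X}_1,\set{X}_2,\set{S},\set{Y}$, used without memory. The states $S_1,\ldots,S_n$ are i.i.d.\ with law $p_S$. The messages $W_1$ and $W_2$ are uniform on $\{1,\ldots,M_1\}$ and $\{1,\ldots,M_2\}$, and $W_1,W_2,S^n$ are independent. Logarithms are natural. We write $X_1^k=(X_{1,1},\ldots,X_{1,k})$ and $S_{k+1}^n=(S_{k+1},\ldots,S_n)$.

An $(M_1,M_2,n)$ code with \emph{strictly causal} cribbing has deterministic encoders
\begin{equation}
X_1^n=f_1(W_1),\qquad X_{2,k}=f_{2,k}(W_2,S^n,X_1^{k-1}),
\label{eq:enc}
\end{equation}
and a decoder $g(Y^n)$. With \emph{causal} cribbing, $f_{2,k}$ may also depend on $X_{1,k}$. The error probability is
\[
P_e^{(n)}=\Pr\{g(Y^n)\neq(W_1,W_2)\}.
\]
A pair $(R_1,R_2)$ of nonnegative rates is achievable if $P_e^{(n)}\to0$ for some sequence of $(\lceil e^{nR_1}\rceil,\lceil e^{nR_2}\rceil,n)$ codes. The achievable pairs and their limits form the capacity region.

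\section{Main results}

Both capacity regions are due to Bross and Lapidoth \cite{bl}. We begin with strictly causal cribbing. Let $K=|\set{X}_1||\set{X}_2||\set{S}|$.

\medskip
\begin{theorem}\label{th:sc}
For the channel of Section~II with strictly causal cribbing, the capacity region is the set of nonnegative pairs that satisfy
\begin{equation}
\begin{aligned}
R_1&\le H(X_1|V),\\
R_2&\le I(U;Y|VX_1)-I(U;S|V),\\
R_1+R_2&\le I(VUX_1;Y)-I(U;S|V)
\end{aligned}
\label{eq:region}
\end{equation}
for some finite alphabets $\set{V},\set{U}$ and some law
\begin{equation}
p(v)\,p_S(s)\,p(x_1|v)\,p(u,x_2|s,v)\,p(y|x_1,x_2,s).
\label{eq:lawsc}
\end{equation}
It suffices to take $|\set{V}|\le K+3$ and $|\set{U}|\le K+1$.
\end{theorem}
\medskip

Causal cribbing changes only the class of laws.

\medskip
\begin{theorem}\label{th:c}
For the same channel with causal cribbing, Theorem~\ref{th:sc} holds, including its bounds on the alphabets, with \eqref{eq:lawsc} replaced by
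\begin{multline}
p(v)\,p_S(s)\,p(x_1|v)\,p(u|s,v)\\
\cdot p(x_2|v,u,s,x_1)\,p(y|x_1,x_2,s).
\label{eq:lawc}
\end{multline}
\end{theorem}
\medskip

In particular, the larger bounds $|\set{V}|\le K+5$ and $|\set{U}|\le K|\set{V}|+2$ given in \cite{bl} suffice.

\section{Proofs}

All parts of the proof use the quantity
\begin{align}
G&\triangleq H(Y|VUX_1)+I(U;S|V)\label{eq:G1}\\
&=H(UY|VX_1)-H(U|SV).\label{eq:G2}
\end{align}
The two expressions agree because $H(U|VX_1)=H(U|V)$ under both \eqref{eq:lawsc} and \eqref{eq:lawc}. In this notation \eqref{eq:region} reads
\begin{equation}
\begin{aligned}
R_1&\le H(X_1|V),\\
R_2&\le H(Y|VX_1)-G,\\
R_1+R_2&\le H(Y)-G.
\end{aligned}
\label{eq:regionG}
\end{equation}

\subsection{Proof of achievability in Theorem~\ref{th:sc}}
\label{sec:ach}

Fix a law \eqref{eq:lawsc}, a nonnegative pair satisfying \eqref{eq:regionG}, an integer $B\ge2$ and $\delta>0$. We show that the rates
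\[
R_m'=(1-1/B)\max\{R_m-5\delta,0\},\qquad m=1,2,
\]
are achievable. Letting $\delta\to0$ and $B\to\infty$ then puts $(R_1,R_2)$ in the capacity region.

\subsubsection{Coding Scheme}
Divide the $n$ channel uses into $B$ blocks of length $\ell=\lfloor n/B\rfloor$, ignoring any remainder. For large $n$, the sizes $M_m=\lceil e^{nR_m'}\rceil$ satisfy
\begin{equation}
M_m-1\le e^{(B-1)\ell(R_m-4\delta)},\qquad m=1,2.
\label{eq:sizes}
\end{equation}
Bold letters denote strings of length $\ell$. On such strings, $p$ denotes the $\ell$-fold product of the fixed law, or one of its marginals or conditionals.

\medskip
\emph{Random coding:} A \emph{node} $h$ is a sequence of at most $B-1$ strings from $\set{X}_1^\ell$. Independently for each node, draw a table consisting of
\begin{itemize}
\item a string $\vc{V}_h$ with law $p(\vc{v})$;
\item strings $\vc{X}_h(i)$, $1\le i\le M_1$, conditionally i.i.d.\ with law $p(\vc{x}_1|\vc{V}_h)$;
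\item numbers $Z_h(j,\vc{u})$, $1\le j\le M_2$, $\vc{u}\in\set{U}^\ell$, which are i.i.d.\ exponential of mean one and independent of the strings.
\end{itemize}
The \emph{path} of message $i$ consists of the nodes $h_1(i),\ldots,h_B(i)$. It starts at the empty sequence, and from node $h$ it moves to $(h,\vc{X}_h(i))$. Two paths that have separated never meet again.

\medskip
\emph{Encoding:} In block $b$ let $h=h_b(w_1)$. Encoder~1 sends $\vc{X}_h(w_1)$. Encoder~2 knows $h$, since $h$ is exactly what it cribbed in the earlier blocks. Given the states $\vc{s}$ of block $b$, it computes
\begin{equation}
\vc{U}=\operatorname*{arg\,min}_{\vc{u}:\,p(\vc{u}|\vc{s},\vc{V}_h)>0}\;
\frac{Z_h(w_2,\vc{u})}{p(\vc{u}|\vc{s},\vc{V}_h)},
\label{eq:select}
\end{equation}
breaking ties in a fixed order. It produces its inputs by passing $(\vc{V}_h,\vc{U},\vc{s})$ symbol by symbol through $p(x_2|v,u,s)$. This takes one independent uniform variable per channel use. We count these variables as part of the random code, so every realization of the code has the form \eqref{eq:enc}.

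\medskip
\emph{Decoding:} Let $\theta=e^{-\ell(G+\delta)}$, and let $\vc{y}$ be the output in block $b$. The pair $(i,j)$ \emph{passes} block $b$ if, with $h=h_b(i)$,
\begin{equation}
Z_h(j,\vc{u})\le \frac{p(\vc{u},\vc{y}\,|\,\vc{V}_h,\vc{X}_h(i))}{\theta}
\quad\text{for some }\vc{u}.
\label{eq:test}
\end{equation}
If exactly one pair passes all $B$ blocks, the receiver outputs it. Otherwise the output is arbitrary, and we count an error.

\medskip
\subsubsection{Bounding the Error Probability}
We average over the random code and assume, by symmetry, that $(1,1)$ is sent. The strings that actually occur in the block under discussion are denoted by $\vc{V},\vc{S},\vc{U},\vc{X}_1,\vc{X}_2,\vc{Y}$.

\medskip
\emph{The sent pair:} The node $h=h_b(1)$ is determined by the tables of shorter nodes, so its own table has the original law and is independent of the states. By Lemma~\ref{lem:exp} (Appendix), $(\vc{V},\vc{S},\vc{U},\vc{X}_1,\vc{X}_2,\vc{Y})$ has exactly the product law $p$, and
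\[
Z_h(1,\vc{U})=\xi\,p(\vc{U}|\vc{S},\vc{V}),
\]
where $\xi$ is exponential of mean one. Thus $(1,1)$ passes the block whenever
\[
\frac1\ell\log\xi\le
\frac1\ell\log\frac{p(\vc{U},\vc{Y}|\vc{V},\vc{X}_1)}{p(\vc{U}|\vc{S},\vc{V})}+G+\delta .
\]
As $\ell\to\infty$ the left side tends to $0$ in probability. The right side tends to $\delta$, by \eqref{eq:G2} and the weak law of large numbers. The weak law and \eqref{eq:regionG} also give, with probability tending to one,
\begin{align}
p(\vc{X}_1|\vc{V})&\le e^{-\ell(R_1-\delta)},\label{eq:a}\\
p(\vc{Y}|\vc{V},\vc{X}_1)/\theta&\le e^{-\ell(R_2-2\delta)},\label{eq:b}\\
p(\vc{Y})/\theta&\le e^{-\ell(R_1+R_2-2\delta)}.\label{eq:c}
\end{align}
Let $A$ be the event that in every block $(1,1)$ passes and \eqref{eq:a}--\eqref{eq:c} hold. Since $B$ is fixed, $\Pr(A)\to1$.

\medskip
\emph{The other pairs:} Condition on the states, the outputs, and the entries $\vc{V}_h,\vc{X}_h(1),Z_h(1,\cdot)$ along the sent path. These data determine whether $A$ occurs; suppose that it does. The transmission reads no other table entry, and the entries it has read determine which it reads next. Hence the unread entries are still distributed as in the construction. Explicitly, on the sent path the $\vc{X}_h(i)$, $i\neq1$, have law $p(\cdot|\vc{V}_h)$ and the $Z_h(j,\vc{u})$, $j\ne1$, are exponential. Off that path whole tables have their original law. All of these are conditionally independent.

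Fix $(i,j)\ne(1,1)$. Let $R$ be $R_1$, $R_2$ or $R_1+R_2$ according as only $i$, only $j$, or both differ from~$1$. For $1\le t\le B$, let $E_t$ be the event that the paths of $i$ and $1$ share exactly $t$ nodes and $(i,j)$ passes every block. We reveal the tables in order of node length, and bound the probability of what $E_t$ requires in block $b$, given any history that meets its earlier requirements.

\begin{itemize}
\item If $b<t$, then $h=h_b(i)$ is on the sent path, and $E_t$ requires both $\vc{X}_h(i)=\vc{X}_1$ and \eqref{eq:test}. For $i\ne1$ the equality has probability $p(\vc{X}_1|\vc{V})$. For $j\ne1$, given the equality, \eqref{eq:test} has probability at most
\[
\sum_{\vc{u}}\frac{p(\vc{u},\vc{Y}|\vc{V},\vc{X}_1)}{\theta}
=\frac{p(\vc{Y}|\vc{V},\vc{X}_1)}{\theta},
\]
because $\Pr\{Z_h(j,\vc{u})\le z\}=1-e^{-z}\le z$.

\item If $b=t$, we bound the probability by one.

\item If $b>t$, then $h_b(i)$ is off the sent path, and \eqref{eq:test} has probability at most
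\[
\sum_{\vc{v},\vc{x}_1,\vc{u}}p(\vc{v},\vc{x}_1)\,
\frac{p(\vc{u},\vc{Y}|\vc{v},\vc{x}_1)}{\theta}=\frac{p(\vc{Y})}{\theta}.
\]
\end{itemize}
By \eqref{eq:a}--\eqref{eq:c} and $R\le R_1+R_2$, each of the $B-1$ blocks $b\neq t$ contributes a factor of at most $e^{-\ell(R-3\delta)}$. So $E_t$ has conditional probability at most $e^{-(B-1)\ell(R-3\delta)}$.

By \eqref{eq:sizes}, there are at most $e^{(B-1)\ell(R-4\delta)}$ wrong pairs of each of the three kinds. Summing over these pairs and over $t$ bounds the average error probability by
\[
\Pr(A^c)+3B\,e^{-(B-1)\ell\delta},
\]
which tends to zero. For each $n$, some realization of the code does at least as well as the average. \hfill$\blacksquare$

\subsection{Proof of the converse part of Theorem~\ref{th:sc}}
\label{sec:conv}

Take a sequence of codes achieving $(R_1,R_2)$. Fano's inequality gives $H(W_1W_2|Y^n)\le n\epsilon_n$ with $\epsilon_n\to0$. Following \cite{bl}, set
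\[
V_k=X_1^{k-1},\qquad U_k=(W_2,Y^{k-1},S_{k+1}^n).
\]

\emph{The joint law:} Realize the channel as $Y_k=\phi(X_{1,k},X_{2,k},S_k,N_k)$, with i.i.d.\ noise $N^n$ independent of the messages and states. Then $\Omega=(W_2,S^n,N^n)$ is independent of $W_1$. Consequently, for $0\le r\le n$, any function of $(X_1^r,\Omega)$ is independent of $W_1$ given $X_1^r$. By \eqref{eq:enc}, the cases $r=k-1,k,n$ give the Markov chains
\begin{align}
&W_1\mk V_k\mk (S_k,U_k,X_{2,k}),\label{eq:m1}\\
&W_1\mk (V_k,X_{1,k})\mk (U_k,Y_k),\label{eq:m2}\\
&W_1\mk X_1^n\mk Y^n.\label{eq:m3}
\end{align}
Now $X_{1,k}$ is a function of $W_1$, the state $S_k$ is independent of $V_k$, and $N_k$ is independent of $(V_k,S_k,U_k,X_{1,k},X_{2,k})$. With \eqref{eq:m1}, this shows that the variables at time $k$ have a law of the form \eqref{eq:lawsc}. Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Then
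\begin{gather*}
V=(J,V_J),\\
(S,U,X_1,X_2,Y)=(S_J,U_J,X_{1,J},X_{2,J},Y_J)
\end{gather*}
also have a law of that form.

\medskip
\emph{An identity:} We claim that, for this law,
\begin{equation}
H(Y^n|W_1W_2)=nG.
\label{eq:id}
\end{equation}
We telescope, as is done for the single-user channel in \cite{kramer}. Let $D_k=H(Y^kS_{k+1}^n|W_1W_2)$. Then
\begin{align*}
D_k-D_{k-1}
&\stackrel{(a)}{=}H(Y_k|W_1U_k)-H(S_k|W_1U_k)\\
&\stackrel{(b)}{=}H(Y_k|V_kU_kX_{1,k})-H(S_k|V_kU_k).
\end{align*}
Here $(a)$ is the chain rule, after the common term $H(Y^{k-1}S_{k+1}^n|W_1W_2)$ is cancelled, and $(b)$ follows from \eqref{eq:m2} and \eqref{eq:m1}. Summing over $k$ and using $D_0=nH(S)=nH(S|V)$ gives \eqref{eq:id}.

\medskip
\emph{The rates:} By Fano's inequality, \eqref{eq:m3} and \eqref{eq:id},
\begin{align*}
n(R_1-\epsilon_n)&\le I(W_1;Y^n)\le H(X_1^n),\\
n(R_2-\epsilon_n)&\le I(W_2;Y^n|W_1)\\
&=H(Y^n|W_1)-nG,\\
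n(R_1+R_2-\epsilon_n)&\le I(W_1W_2;Y^n)=H(Y^n)-nG.
\end{align*}
The chain rule gives $H(X_1^n)=nH(X_1|V)$. Since conditioning reduces entropy, we also have $H(Y^n|W_1)\le nH(Y|VX_1)$ and $H(Y^n)\le nH(Y)$. So for each $n$ some law \eqref{eq:lawsc} satisfies \eqref{eq:regionG} to within $\epsilon_n$.

By the next subsection, these laws may be taken on fixed alphabets of sizes $|\set{V}|=K+3$ and $|\set{U}|=K+1$. Such laws form a compact set, on which the right sides of \eqref{eq:regionG} are continuous. A limit point therefore satisfies \eqref{eq:regionG} exactly. The same compactness shows that the region of Theorem~\ref{th:sc} is closed, so it also contains all limits of achievable pairs. \hfill$\blacksquare$

\subsection{Bounds on the auxiliary alphabets in Theorem~\ref{th:sc}}
\label{sec:card}

We use Carath\'eodory's theorem: a convex combination of points in a $d$-dimensional affine space is a convex combination of at most $d+1$ of them. The same tool underlies \cite{bl}, but we reduce $U$ first, separately for each value of $V$.

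Let $q_v$ and $q_{v,u}$ be the laws of $(X_1,X_2,S)$ given $V=v$ and given $(V,U)=(v,u)$. They lie in an affine space of dimension $K-1$. With $Y$ generated by the channel, a joint law has the form \eqref{eq:lawsc} exactly when
\begin{itemize}
\item[(i)] under every $q_v$, the state has law $p_S$; and
\item[(ii)] under every $q_{v,u}$, the input $X_1$ is independent of $(S,X_2)$ and has a law that does not depend on $u$.
\end{itemize}
By \eqref{eq:G1}, $G$ is the mean of
\begin{multline*}
\gamma_{v,u}=H(Y|X_1,V=v,U=u)\\
+H(S)-H(S|V=v,U=u),
\end{multline*}
a number determined by $q_{v,u}$.

For each $v$, apply Carath\'eodory's theorem with $d=K$ to the points $(q_{v,u},\gamma_{v,u})$, weighted by $p(u|v)$. It gives new weights on at most $K+1$ values of $u$ with the same mean $(q_v,\gamma_v)$. Keep the laws $q_{v,u}$ and adopt these weights. This preserves (i), (ii), $G$ and the law of $(V,X_1,Y)$, and hence the right sides of \eqref{eq:regionG}. So does renaming the surviving values of $u$, separately for each $v$, as elements of $\{1,\ldots,K+1\}$.

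Next apply the theorem with $d=K+2$ to the points
\[
\bigl(q_v,\ \gamma_v,\ H(X_1|V=v),\ H(Y|X_1,V=v)\bigr),
\]
weighted by $p(v)$, and keep all conditional laws given $V$. At most $K+3$ values of $v$ remain. Conditions (i) and (ii) still hold, and $G$, $H(X_1|V)$ and $H(Y|VX_1)$ are unchanged. So is $H(Y)$, which is determined by the mean of $q_v$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:c}}

For achievability, fix a law \eqref{eq:lawc} and use the code of Section~\ref{sec:ach}, with Encoder~2 producing each symbol through $p(x_2|v,u,s,x_1)$. This needs only the current input of Encoder~1, which causal cribbing supplies. The choice \eqref{eq:select} is still made before the block starts. Each block again has exactly the product law, so the error analysis is unchanged.

In the converse, $(S_k,U_k)$ is still a function of $(X_1^{k-1},\Omega)$, and $(U_k,Y_k)$ is still a function of $(X_1^k,\Omega)$. The only change is that $X_{2,k}$ is dropped from \eqref{eq:m1}, which gives a law of the form \eqref{eq:lawc}. The proofs of \eqref{eq:id} and of the rate bounds did not use that part of \eqref{eq:m1}.

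Finally, the laws \eqref{eq:lawc} are characterized by (i) and (ii) with $S$ in place of $(S,X_2)$. Section~\ref{sec:card} and the compactness argument therefore apply as written. \hfill$\blacksquare$

\appendix[The Minimum of Exponential Variables]

The following standard fact is the basis of the sampling rule in \cite{leg}.

\medskip
\begin{lemma}\label{lem:exp}
Let $q$ be a probability mass function with finite support, and let $Z(u)$, for $u$ in that support, be i.i.d.\ exponential of mean one. Let $\xi=\min_u Z(u)/q(u)$, and let $U$ attain the minimum. Then $U$ has law $q$, and $\xi$ is exponential of mean one.
\end{lemma}

\begin{IEEEproof}
The ratios $Z(u)/q(u)$ are independent exponential variables whose rates $q(u)$ sum to one. Hence, for $z\ge0$,
\begin{align*}
\Pr\{U=u,\ \xi>z\}&=\int_z^\infty q(u)e^{-q(u)r}\,e^{-(1-q(u))r}\,dr\\
&=q(u)\,e^{-z}.
\end{align*}
Setting $z=0$ gives the first claim, and summing over $u$ gives the second.
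\end{IEEEproof}

\end{document}
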